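\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cK}{\mathcal{K}}

\title{Optimal separation exponents for combinations of logarithmic and power energy distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\alpha\in[0,2)$, let $\hE_\alpha$ be the two-sample energy statistic with kernel $\|x-y\|^\alpha$, where $\alpha=0$ stands for $\log\|x-y\|$. We determine how much can be gained by combining $m$ of these statistics, with nonrandom values of $\alpha$, in an arbitrary measurable way. The samples have size $n$ and bounded densities on $[0,1]^d$, $d\ge2$, whose difference lies in a Sobolev ball of order $s$. If $m/\log n\to\mu$, the best $L^2$ separation rate is $n^{-\rho(\mu)+o(1)}$ for an explicit function $\rho$. No combination of $o(\log n)$ statistics improves on the exponent $s/(2s+d)$ of the logarithmic statistic alone. The minimax exponent $2s/(4s+d)$ is reached if and only if $\mu\ge d/(8s+2d)$. The lower bound holds in total variation. It extends to $k$-sample Gini covariances and to permutation tests with a fixed number of replicates. The matching tests are built from Laguerre polynomials and use only values of $\alpha$ that tend to zero.
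\end{abstract}

\section{Introduction}\label{secintro}

Throughout, $d\ge2$ and $s>0$ are fixed, $\|\cdot\|$ is the Euclidean norm, and $\Omega=[0,1]^d$. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples with densities $f_1$ and $f_2$ on $\Omega$. For an even function $K$, put
\begin{equation}\label{eqstat}
\hE[K]=\frac{2}{n^2}\sum_{i,j}K(X_i-Y_j)
-\frac1{n(n-1)}\sum_{i\ne j}\bigl\{K(X_i-X_j)+K(Y_i-Y_j)\bigr\}.
\end{equation}
The choice $K(x)=\|x\|^\alpha$, $0<\alpha<2$, gives the energy statistic $\hE_\alpha$; see Sz\'ekely and Rizzo \cite{szr}. We write $\hE_0$ for the statistic with $K(x)=\log\|x\|$.

Henze and Jim\'enez-Gamero \cite{HJG} studied $\hE_0$ as the boundary member of this family and showed that it gives consistent tests. Among their open problems are the local power of this statistic and the possible benefit of combining several values of $\alpha$, the logarithmic one included. The aim of this paper is to find out how large that benefit can be against smooth alternatives.

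Let $\mathcal F$ be the set of densities on $\Omega$ that are bounded by $2$, and let
\[
\mathcal A(\varepsilon)=\bigl\{(f_1,f_2)\in\mathcal F^2:\
\|f_1-f_2\|_{H^s(\RR^d)}\le1,\ \|f_1-f_2\|_2\ge\varepsilon\bigr\}.
\]
The risk of a test $\varphi$ is
\[
\mathcal R_n(\varphi,\varepsilon)=\sup_{f\in\mathcal F}\BE_{f,f}\,\varphi
+\sup_{(f_1,f_2)\in\mathcal A(\varepsilon)}\BE_{f_1,f_2}(1-\varphi).
\]
An \emph{$m$-exponent test} is a measurable function of $(\hE_{\alpha_1},\dots,\hE_{\alpha_m})$ with values in $[0,1]$. The numbers $\alpha_i\in[0,2)$ are nonrandom. Both they and the function may depend on $n$, $d$ and $s$.

If all tests are allowed, the critical separation is $n^{-2s/(4s+d)}$; see Ingster \cite{ing} and Li and Yuan \cite{ly}. Balasubramanian et al.~\cite{bly} and Hagrass et al.~\cite{hsl} showed, for classes defined through the kernel, that the usual test with one fixed kernel is not rate optimal. For energy distances, Gerber et al.~\cite{gjps} proved comparison inequalities with total variation on Sobolev classes. They obtained the rate $n^{-s/(2s+d+\alpha)}$ in density estimation and showed that a related halfspace test is suboptimal. On the positive side, Schrab et al.~\cite{schrab} reach the minimax rate, up to an iterated logarithm, by aggregating over bandwidths, and Chatterjee and Bhattacharya \cite{cb} combine kernels through a Mahalanobis distance. Energy statistics have no bandwidth, since rescaling the data only multiplies them by constants. To our knowledge, neither the optimal rate for combinations over $\alpha$ nor a lower bound specific to arbitrary functions of several energy statistics has been obtained before.

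Suppose that $m=m_n\ge1$ and
\begin{equation}\label{eqmu}
m/\log n\longrightarrow\mu\in[0,\infty).
\end{equation}
Define
\begin{equation}\label{eqrho}
\rho(\mu)=\inf_{0<t\le1/2}\ \frac{s\,\{1+\mu\,\ell(t)\}}{2s+(1-t)d},
\qquad \ell(t)=\log\frac{1-t}{t},
\qquad \mu^*=\frac{d}{8s+2d}.
\end{equation}
Our main result, Corollary~\ref{cormain}, says that the smallest risk of an $m$-exponent test at separation $n^{-\gamma}$ tends to $0$ if $\gamma<\rho(\mu)$, and to $1$ if $\gamma>\rho(\mu)$. Moreover,
\[
\rho(0)=\frac{s}{2s+d},\qquad\text{and}\qquad
\rho(\mu)=\frac{2s}{4s+d}\quad\Longleftrightarrow\quad\mu\ge\mu^*.
\]
For example, let $d=2$ and $s=1$. The logarithmic statistic has separation exponent $1/4$, and $o(\log n)$ further energy statistics cannot improve it. The minimax exponent $1/3$ is reached with about $\frac16\log n$ statistics, and no smaller multiple of $\log n$ suffices. Informally, \eqref{eqrho} reflects that $m$ nonnegative powers can imitate the singular kernel $\|x-y\|^{-td}$ with an amplitude of at most $\E^{m\ell(t)}$.

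The two bounds require different methods. For the upper bound we construct one linear combination of $\hE_{1/n},\dots,\hE_{m/n}$, which does not depend on $s$. For the lower bound, a comparison of means and variances is not enough. The statistics are almost collinear and their number grows with $n$, so a nonlinear rule might exploit a very thin feature of their joint distribution. We rule this out by proving a regularity property of that distribution, uniformly in $\alpha_1,\dots,\alpha_m$.

Section~\ref{secupper} constructs the tests. Section~\ref{secmuntz} collects estimates for linear combinations of power kernels, and Section~\ref{secreg} proves the regularity property. Section~\ref{secaltern} contains the lower bound, for $k$ samples, and the main result. Section~\ref{secperm} treats permutation tests, and Section~\ref{secopen} lists some open problems.

We assume \eqref{eqmu} from now on, and estimates are meant for sufficiently large $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and all $o(1)$ terms, are uniform in $\alpha_1,\dots,\alpha_m$ and in the kernels under consideration.

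\section{Laguerre energy distances}\label{secupper}

In this section we prove the upper bound. Write $\|K\|_2$ for the norm of $K$ in $L^2(\Omega-\Omega)$. With $\eta=f_2-f_1$, the mean of \eqref{eqstat} is
\[
\cE[K]=-\iint K(x-y)\eta(x)\eta(y)\,\D x\,\D y .
\]
The statistic vanishes for kernels of the form $a(x)+a(y)$. Hence $K(x-y)$ may be replaced by its doubly centered version $\overline K(x,y)$, whose integral over $\Omega$ in either variable is zero.

\begin{lemma}\label{lemcheb}
Assume that $0<\|K\|_2<\infty$ and that $\cE[K]\ge0$ for every $\eta\in L^2(\Omega)$ with integral zero. Consider the test that rejects if $n\hE[K]>\|K\|_2\log n$, and let $f_1,f_2\in\mathcal F$. Its error probability is at most $C/\log n$ if $f_1=f_2$, and also if $n\cE[K]\ge2\|K\|_2\log n$.
\end{lemma}

\begin{proof}
The operator on $L^2(\Omega)$ with kernel $-\overline K$ is positive semidefinite and has norm at most $\|K\|_2$. Thus $\|\overline K\eta\|_2^2\le\|K\|_2\,\cE[K]$. Up to additive constants, the first-order Hoeffding projections of $\hE[K]$ are $\pm2\overline K\eta$. Therefore
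\[
\Var\bigl(n\hE[K]\bigr)\le C\bigl(n\,\cE[K]\,\|K\|_2+\|K\|_2^2\bigr),
\]
and Chebyshev's inequality gives both assertions.
\end{proof}

Let $L_j$ be the Laguerre polynomials, defined by $\sum_jL_j(x)z^j=(1-z)^{-1}\E^{-xz/(1-z)}$. We need two classical facts. First,
\begin{equation}\label{eqlag1}
|L_j(x)|\le\min\bigl\{\E^{x/2},\,2\cdot3^j\E^{x/4}\bigr\},\qquad x\ge0,
\end{equation}
by \cite[(7.21.3)]{szego} and by Cauchy's estimate on $|z|=1/3$. Second, if $j,x\to\infty$ and $j/x\to t(1-t)$ with $0<t<1/2$, then
\begin{equation}\label{eqlag2}
\log|L_j(x)|=tx+j\,\ell(t)+o(x).
\end{equation}
This is the Plancherel--Rotach formula \cite[Theorem~8.22.8]{szego} for $x=(4j+2)\cosh^2\phi$, with $2\phi\to\ell(t)$.

For $\mu>0$, put $J=\lfloor(m-d-1)/2\rfloor$ and
\[
Q(w)=\sum_{j=0}^JL_j(dw/2)^2,\qquad
P(w)=\int_0^w\frac{(w-u)^d}{d!}\,Q(u)\,\D u,\qquad
w(r)=n(1-r^{1/n}),
\]
and define $K_n(x)=-P\bigl(w(\|x\|/\sqrt d)\bigr)$. Since $P$ has degree at most $m$, the statistic $\hE[K_n]$ is a linear combination of $\hE_{1/n},\dots,\hE_{m/n}$. For $\mu=0$, put $K_n(x)=\log\|x\|$.

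\begin{theorem}\label{thmupper}
Let $\varphi_n$ reject if $n\hE[K_n]>\|K_n\|_2\log n$. Then $\mathcal R_n(\varphi_n,n^{-\gamma})\to0$ whenever $0<\gamma<\rho(\mu)$.
\end{theorem}

\begin{proof}
Choose $\beta$ with $\gamma<s\beta<\rho(\mu)$, and put $h=n^{-\beta}$. If $(f_1,f_2)\in\mathcal A(n^{-\gamma})$, the Sobolev condition gives, for each fixed $c>0$,
\begin{equation}\label{eqlow}
\int_{\|\xi\|\le c/h}|\widehat\eta(\xi)|^2\,\D\xi\ \ge\ (2\pi)^dn^{-2\gamma}-Ch^{2s}\ \ge\ h^{2s}.
\end{equation}

Let $\mu=0$. The Gaussian representation in \cite[Section~2]{HJG} and Plancherel's theorem give $\cE[K_n]=c\int|\widehat\eta(\xi)|^2\|\xi\|^{-d}\,\D\xi$. Thus $n\cE[K_n]\ge cnh^{2s+d}$, which is a positive power of $n$, and Lemma~\ref{lemcheb} applies.

Now let $\mu>0$, and write $v(r)=P(w(r))$ for $0<r\le1$. Since $0\le w(r)\le\log(1/r)$, integration of \eqref{eqlag1} yields
\[
0\le v(r)\le Cm\min\bigl\{r^{-d/2},\,3^mr^{-d/4}\bigr\}.
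\]
Use the first bound for $r>n^{-A}$ and the second for $r\le n^{-A}$, where $A$ is a large constant. This gives $\|K_n\|_2\le n^{o(1)}$.

We have $(-1)^lw^{(l)}\ge0$ for $l\ge1$, and $P^{(l)}\ge0$ on $[0,\infty)$ for $l\le d+1$. By Fa\`a di Bruno's formula,
\[
(-1)^{d+1}v^{(d+1)}(b)\ \ge\ Q(w(b))\,b^{(1/n-1)(d+1)},\qquad 0<b\le1 .
\]
Since $v$ and its first $d$ derivatives vanish at $1$, Taylor's formula reads
\[
v(r)=\frac1{d!}\int_0^1(1-r/b)_+^d\;b^d(-1)^{d+1}v^{(d+1)}(b)\,\D b .
\]
By Askey's theorem \cite{askey} (see also \cite[Theorem~6.20]{wend}), the function $(1-\|x\|)_+^d$ has a nonnegative Fourier transform on $\RR^d$. This transform is positive near the origin. Hence $\cE[K_n]\ge0$ for every $\eta$. Keeping only the range $h/2\le b\le h$ and using \eqref{eqlow}, we obtain
\begin{equation}\label{eqsignal}
\cE[K_n]\ \ge\ c\,h^{2s+d}\min_{h/2\le b\le h}Q(w(b))
\qquad\text{on }\mathcal A(n^{-\gamma}).
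\end{equation}

In this range, $w(b)=(\beta+o(1))\log n$. Take $0<\mu'<\min\{\mu,d\beta/4\}$ and $j=\lfloor\frac12\mu'\log n\rfloor\le J$. By \eqref{eqlag2}, the minimum in \eqref{eqsignal} is at least $n^{t'd\beta+\mu'\ell(t')-o(1)}$, where $t'<1/2$ solves $t'(1-t')=\mu'/(d\beta)$. Let $\mu'$ increase to $\min\{\mu,d\beta/4\}$. Then $t'd\beta+\mu'\ell(t')$ tends to $td\beta+\mu\ell(t)$ for some $t\in(0,1/2]$; if $\mu\ge d\beta/4$, then $t=1/2$ and $\ell(t)=0$. Consequently,
\[
n\cE[K_n]\ \ge\ n^{1+\mu\ell(t)-\beta\{2s+(1-t)d\}-o(1)}.
\]
The exponent is positive because $s\beta<\rho(\mu)$, and Lemma~\ref{lemcheb} completes the proof.
\end{proof}

\section{Linear combinations of power kernels}\label{secmuntz}

We now prepare the lower bound. Let $\alpha_1,\dots,\alpha_m\in[0,2)$ be arbitrary, put $\alpha_0=0$, and write $\Theta=r\,\D/\D r$. Let $V$ be the space of real solutions of
\[
(\Theta-\alpha_0)\cdots(\Theta-\alpha_m)\,v=0\quad\text{on }(0,\infty),
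\qquad\text{with}\quad\|v\|_V^2=\int_0^1v(r)^2r^{d-1}\,\D r .
\]
The space $V$ is invariant under $\Theta$ and under dilations. It contains each $r^{\alpha_i}$, and it contains $\log r$ if $\alpha_i=0$ for some $i\ge1$. An orthonormal basis is given by the M\"untz--Legendre functions
\begin{equation}\label{eqml}
v_j(r)=\frac{\sqrt{2\alpha_j+d}}{2\pi\I}\oint\
\prod_{i<j}\frac{z+\alpha_i+d}{z-\alpha_i}\;\frac{r^z}{z-\alpha_j}\,\D z,
\qquad0\le j\le m,
\end{equation}
where the contour surrounds $[0,2]$. This is the orthogonality relation in Borwein et al.~\cite[Section~2]{bez} for the exponents $\alpha_i+(d-1)/2$; repeated exponents are allowed.

\begin{lemma}\label{lemmuntz}
{\rm(a)} For fixed $t\in(0,1/2]$ and $l\ge0$,
\[
|\Theta^lv(r)|\le n^{\mu\ell(t)+o(1)}\,r^{-td}\,\|v\|_V,\qquad v\in V,\quad0<r\le1.
\]
{\rm(b)} For each $\delta>0$ there is $\delta_1\in(0,\delta)$, depending only on $\delta$, $\mu$ and $d$, such that
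\[
\int_0^{n^{-\delta_1}}v(r)^2r^{d-1}\,\D r\ \ge\ n^{-\delta}\|v\|_V^2,\qquad v\in V.
\]
\end{lemma}

\begin{proof}
(a) In \eqref{eqml}, integrate over the boundary of the rectangle $-td\le\operatorname{Re}z\le m+2$, $|\operatorname{Im}z|\le m+2$. There $|r^z|\le r^{-td}$. On the left side,
\[
\Bigl|\frac{z+\alpha_i+d}{z-\alpha_i}\Bigr|\le\frac{\alpha_i+(1-t)d}{\alpha_i+td}\le\E^{\ell(t)}.
\]
On the other sides this ratio is at most $1+(d+4)/m$. Hence $|\Theta^lv_j(r)|\le Cm^{l+1}\E^{m\ell(t)}r^{-td}$, and the Cauchy--Schwarz inequality gives (a).

(b) Integration over $|z|=\zeta\ge4$ gives $|v_j(r)|\le C\E^{Cm/\zeta}r^\zeta$ for $r\ge1$, with $C$ independent of $\zeta$. Expanding $r\mapsto v(br)$ in the basis \eqref{eqml}, we find, for $0<b<1$,
\[
\int_b^1v^2r^{d-1}\,\D r\le Cm\,\E^{2Cm/\zeta}\,b^{-2\zeta-d}\int_0^bv^2r^{d-1}\,\D r .
\]
Take $b=n^{-\delta_1}$, and choose first $\zeta$ large and then $\delta_1$ small.
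\end{proof}

Elements of $V$ may be very close to polynomials in $r^2$. Such polynomials give kernels of finite rank, which we treat separately. Fix an integer $q\ge1$, to be chosen in Lemma~\ref{lemcubes}, and put $p=2q$. For $v\in V$, write $v(r)=F(r^2)$. Let $F_0$ be $F$ minus its Taylor polynomial of degree $q-1$ at the point $1$, and put
\[
K_v(x)=F_0(\|x\|^2/d),\qquad
\widetilde v(r)=r^{2q}F^{(q)}(r^2)=2^{-q}\prod_{j=0}^{q-1}(\Theta-2j)\,v(r).
\]
Then $\widetilde v\in V$. The functions $K_v$ and $\widetilde v$ determine each other, and they vanish exactly when $v$ is constant. So $\cK=\{K_v:v\in V\}$ is a Euclidean space of dimension $m$ under the norm $\|K_v\|_*=\|\widetilde v\|_V$. The kernel of each $\hE_{\alpha_i}$ is the sum of an element of $\cK$ and a polynomial in $x$ of degree less than $p$.

\begin{lemma}\label{lemkernel}
Let $K\in\cK$ and $\|K\|_*=1$. For fixed $t\in(0,1/2]$ and $l\ge0$,
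\begin{equation}\label{eqder}
\|\nabla^lK(x)\|\le n^{\mu\ell(t)+o(1)}\|x\|^{-l-td},\qquad0<\|x\|\le\sqrt d .
\end{equation}
Moreover, $\|K\|_2\le n^{o(1)}$.
\end{lemma}

\begin{proof}
We have $F_0^{(q)}(z)=z^{-q}\,\widetilde v(\sqrt z)$. Lemma~\ref{lemmuntz}(a) therefore gives
\[
|F_0^{(j)}(z)|\le n^{\mu\ell(t)+o(1)}z^{-j-td/2},\qquad0<z\le1,
\]
for each fixed $j\ge q$. Integration from $z=1$ extends this bound to $j<q$, and the chain rule yields \eqref{eqder}. For the last assertion, use $t=1/2$ if $\|x\|>n^{-A}$ and $t=1/4$ otherwise, with $A$ large.
\end{proof}

The next lemma finds many pairs of cubes that interact through the derivative $\partial_1^pK$, while different pairs hardly interact at all.

\begin{lemma}\label{lemcubes}
Let $\mu<1/2$, and let $\delta>0$ be sufficiently small. One can choose $q$, depending only on $\delta$, $\mu$ and $d$, so that the following holds. For each nonzero $K\in\cK$ there are $\Lambda>0$ and disjoint dyadic cubes $A_g,A_g'\subset\Omega$, $1\le g\le G$, of a common side length $a$, such that
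\begin{gather}
\Lambda\le|\partial_1^pK|\le4\Lambda\ \text{ on }A_g-A_g',\qquad
|\partial_1^pK|\le n^{-10}\Lambda\ \text{ on }A_g-A_{g'}'\ \ (g\ne g'),\label{eqc1}\\
G\min\{1,n^2a^{2d}\}\ge n^c,\qquad
\sqrt G\,a^{d+p}\Lambda\ge n^{-(d+3)\delta}\|K\|_*.\label{eqc2}
\end{gather}
\end{lemma}

\begin{proof}
Take $\delta_1$ from Lemma~\ref{lemmuntz}(b), and choose $q\ge11/\delta_1$. Let $K=K_v$ and $\|K\|_*=1$. Fix $\kappa\in(4\mu,2)$. Since $\ell(t)/(\frac12-t)\to4$ as $t\uparrow1/2$, there is $t<1/2$ with $c_1:=\kappa(\frac12-t)-\mu\ell(t)>0$. By Lemma~\ref{lemmuntz}(a), the integral of $\widetilde v^{\,2}r^{d-1}$ over $\{r^d<n^{-\kappa}\}$ is at most $n^{-2c_1+o(1)}$. If $\delta<c_1$, Lemma~\ref{lemmuntz}(b) therefore provides a number $b$ with
\[
n^{-\kappa/d}\le b\le n^{-\delta_1},\qquad b^{d/2}|\widetilde v(b)|\ge n^{-\delta}.
\]

Let $e_2$ be the second coordinate vector, and put
\[
\Phi(y)=b^{p+d/2}\,(\partial_1^pK)\bigl(b(\sqrt d\,e_2+y)\bigr),\qquad\|y\|\le1.
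\]
Expanding $F_0(b^2+x_1^2/d)$ in powers of $x_1$ gives $\Phi(0)=\frac{p!}{q!\,d^q}\,b^{d/2}\,\widetilde v(b)$. By \eqref{eqder} with $t=1/2$, the derivatives of $\Phi$ of order $p$ are at most $n^{o(1)}$. On the ball $\|y\|\le\varrho:=n^{-2\delta/p}$, the function $\Phi$ is thus within $n^{-2\delta+o(1)}$ of its Taylor polynomial $\Pi$ of degree $p-1$.

Let $\Pi_0\ge cn^{-\delta}$ be the maximum of $|\Pi|$ on this ball. Since norms on polynomials of bounded degree are equivalent, $\|\nabla\Pi\|\le C\Pi_0/\varrho$ there. Hence $\Pi_0/3\le|\Phi|\le4\Pi_0/3$ on some ball of radius $c\varrho$. With
\[
\Lambda=\tfrac13\Pi_0\,b^{-p-d/2}\ \ge\ cn^{-\delta}b^{-p-d/2},
\]
we conclude that $\Lambda\le|\partial_1^pK|\le4\Lambda$ on a ball of radius $c\varrho b$ whose center $x_0$ satisfies $\|x_0\|\asymp b$.

Let $z_1,\dots,z_G$ be a grid of mesh $bn^{\delta_1/2}$ in $[1/4,3/4]^d$. Then $G\asymp b^{-d}n^{-d\delta_1/2}\ge n^{d\delta_1/2}$. Choose a power of two $a\asymp\varrho b$ with a sufficiently small constant. Let $A_g$ and $A_g'$ be the dyadic cubes of side $a$ that contain $z_g+x_0$ and $z_g$, respectively. These cubes are disjoint, and the first part of \eqref{eqc1} holds. For $g\ne g'$, the cubes $A_g$ and $A_{g'}'$ are at distance at least $\frac12bn^{\delta_1/2}$. So \eqref{eqder} bounds $|\partial_1^pK|$ on $A_g-A'_{g'}$ by $n^{\delta-q\delta_1+o(1)}\Lambda\le n^{-10}\Lambda$.

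Finally, $Ga^{2d}\ge b^dn^{-d\delta}$ and $a^p\Lambda\ge cn^{-3\delta}b^{-d/2}$. These bounds imply \eqref{eqc2} if $d\delta<2-\kappa$.
\end{proof}

\section{Regularity of the joint distribution}\label{secreg}

In this section, $\mu<1/2$, and $\delta<1/(d+3)$ and $p=2q$ are as in Lemma~\ref{lemcubes}. Fix $k\ge2$ and $c_0>0$. We consider $k$ samples $X_{j1},\dots,X_{jn_j}$ in $\Omega$, where
\begin{equation}\label{eqsizes}
c_0n\le n_j\le n,\qquad1\le j\le k.
\end{equation}
Let $U_{jr}[K]$ be the average of $K(X_{ju}-X_{rw})$ over all pairs of different observations from samples $j$ and $r$. For $j<r$, put
\[
\hE^{jr}[K]=2U_{jr}[K]-U_{jj}[K]-U_{rr}[K].
\]

Let $W(x)$ be the vector of all monomials in $x\in\RR^d$ of degrees $1,\dots,p$. Put $M_j=\sum_uW(X_{ju})$, and define $T_{jr}\in\cK$ by $\langle T_{jr},K\rangle_*=n\hE^{jr}[K]$, $K\in\cK$. Using an orthonormal basis of $\cK$, we collect these quantities in the vector
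\[
S=(M,T)\in\RR^{D_0}\times\RR^D,\qquad D_0=O(1),\qquad D=m\binom k2=O(\log n).
\]
Averages of polynomial kernels of degree at most $p$ are functions of $M$. Hence all the statistics $\hE^{jr}_{\alpha_i}$ are functions of $S$.

Assume now that at most half of the observations in each sample are \emph{marked}. Marked observations are held fixed at arbitrary distinct points. The others are \emph{free}, that is, independent and uniform on $\Omega$. All estimates in this section are uniform in the marked observations. We write $\xi=(\xi',\xi'')$ for vectors in $\RR^{D_0}\times\RR^D$, and we put
\[
R=n^{(d+4)\delta}.
\]

Two tools will be used twice. The first is an occupancy estimate. A nonzero $\xi''$ is an array of kernels $K_{jr}\in\cK$. Choose $j<r$ such that $K=K_{jr}$ satisfies $\|K\|_*\ge\|\xi''\|/k$, and apply Lemma~\ref{lemcubes} to $K$. Put $N=\lceil c_0na^d/8\rceil$. Call $g$ \emph{full} if $A_g$ contains at least $N$ free observations of sample $j$, and $A_g'$ contains at least $N$ free observations of sample $r$. Except with probability $\exp(-n^c)$, the number $G'\le n$ of full indices satisfies
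\begin{equation}\label{eqfull}
G'\ge n^c,\qquad G'N^2\ge c\,Gn^2a^{2d}.
\end{equation}
To see this, retain in each of the two samples an independent Poisson number of free observations, with mean $c_0n/4$. This is possible except with probability $\E^{-cn}$. The counts in the cubes become independent Poisson variables. By the Paley--Zygmund inequality, the indices are then full independently with probability at least $c\min\{1,n^2a^{2d}\}$. Chernoff's inequality and \eqref{eqc2} give \eqref{eqfull}.

The second tool is repeated differencing. It goes back to Weyl and was applied to characteristic functions of quadratic statistics by G\"otze \cite{goetze}. We use it in the form of the box inequality; see Gowers \cite{gowers}. Let $\omega_1,\dots,\omega_l$ be independent random vectors, and let $\omega_i^0,\omega_i^1$ be independent copies of them. For a bounded complex function $\Psi$, $l$ applications of the Cauchy--Schwarz inequality give
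\begin{equation}\label{eqbox}
|\BE\Psi(\omega_1,\dots,\omega_l)|^{2^l}\le
\BE\prod_{e\in\{0,1\}^l}\Psi_e(\omega_1^{e_1},\dots,\omega_l^{e_l}),
\end{equation}
where $\Psi_e$ is $\Psi$ or $\overline\Psi$ according as $e_1+\dots+e_l$ is even or odd.

\begin{lemma}\label{lemcf}
If $\|\xi''\|\ge R$, then $|\BE\exp(\I\langle\xi,S\rangle)|\le\exp(-n^c)$.
\end{lemma}

\begin{proof}
Condition on the dyadic cubes of side $a$ in which the free observations lie, and assume \eqref{eqfull}. The remaining binary digits of their coordinates are independent fair bits. For each full $g$, select $N$ free observations $x_u\in A_g$ of sample $j$ and $N$ free observations $y_w\in A_g'$ of sample $r$.

Let $\sigma_0$ be a small constant, and let $a'\le a$ be the largest power of two such that
\[
\sigma:=N\Lambda(a')^p/n\le\sigma_0 .
\]
If $a'=a$, then \eqref{eqc2} and \eqref{eqfull} give $G'\sigma^2\ge cn^{2\delta}$. Otherwise, $\sigma>2^{-p}\sigma_0$. In both cases $G'\sigma^2\ge n^c$, and in particular $\sigma^2\ge1/n$.

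For $1\le i<p$, let $\omega_i$ be the vector of digits with place value $2^{-i}a'$ in the first coordinates of the $x_u$. Let $\omega_p$ be the vector of digits with place value $2^{-p}a'$ in the first coordinates of the $y_w$. Condition on everything else, and apply \eqref{eqbox} with $l=p$ to $\exp(\I\langle\xi,S\rangle)$.

The right-hand side of \eqref{eqbox} is $\BE\E^{\I Z}$, where $Z$ is the alternating sum of $\langle\xi,S\rangle$ over the $2^p$ corners. Terms that do not involve all of $\omega_1,\dots,\omega_p$ cancel. Only the terms $2n(n_jn_r)^{-1}K(x_u-y_w)$ remain, so
\[
Z=\sum_{u,w}c_{uw}\,\epsilon_u\epsilon_w',\qquad
\epsilon_u=\prod_{i<p}(\omega_{iu}^1-\omega_{iu}^0),\qquad
\epsilon_w'=\omega_{pw}^1-\omega_{pw}^0 .
\]
The variables $\epsilon_u,\epsilon'_w\in\{0,\pm1\}$ are independent and symmetric. The coefficient $c_{uw}$ is $\pm2n/(n_jn_r)$ times a mixed difference of $K$ with steps $a'/2,\dots,a'/2^p$. This difference is the product of the steps times an average of $\partial_1^pK$. By \eqref{eqc1}, $|c_{uw}|\asymp\sigma/N$ if $u$ and $w$ belong to the same index $g$, and $|c_{uw}|\le Cn^{-10}$ otherwise.

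Integrating out the $\epsilon_w'$ gives
\[
\BE\E^{\I Z}=\BE\prod_w\cos^2\Bigl(\frac12\sum_uc_{uw}\epsilon_u\Bigr).
\]
In the factors belonging to one index $g$, delete the $u$ that belong to other indices. This changes the product of these factors by at most $Cn^{-8}$. The modified products are nonnegative and independent for different $g$. Therefore
\[
\BE\E^{\I Z}\le\prod_{g\text{ full}}\bigl(\BE\cos Z_g+Cn^{-8}\bigr),
\]
where $Z_g$ is the part of $Z$ in which both $u$ and $w$ belong to $g$. We have $\BE Z_g^2\ge c\sigma^2$. Two applications of Khintchine's inequality give $\BE Z_g^4\le C\sigma^4$. For small $\sigma_0$, each factor is thus at most $1-c\sigma^2$. Since $G'\sigma^2\ge n^c$ and $p$ is fixed, the lemma follows.
\end{proof}

The bound in Lemma~\ref{lemcf} does not decay as $\|\xi\|\to\infty$. The next lemma takes care of the very small scales.

\begin{lemma}\label{lemfine}
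There is a constant $C_*$ with the following properties. With probability $1-o(1)$, the vector $S$ lies in a nonrandom ball of radius $n^{C_*}$. Moreover, the total variation distance between the laws of $S$ and $S+z$ is $o(1)$, uniformly in $\|z\|\le n^{-C_*}$.
\end{lemma}

\begin{proof}
Regard $S$ as a function of the free observations. Let $\mathcal G$ be the event that each free observation is at distance at least $n^{-2}$ from every other observation, and define $\mathcal G'$ in the same way with $n^{-2}/2$. Then $\PP(\mathcal G)\to1$. Terms that involve only marked observations are constant. By \eqref{eqder}, the rest of $S$ and its first two derivatives are bounded on $\mathcal G'$ by $n^{C_1}$, for some constant $C_1$. This proves the first assertion.

Put $C_2=C_1+4$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eqjac}
\|\nabla\langle\xi,S\rangle\|\ge n^{-C_2}\qquad\text{for all unit vectors }\xi .
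\end{equation}
The quadratic form $\int_\Omega\|\nabla\pi\|^2$ is positive definite on polynomials $\pi$ of degree at most $p$ without constant term. By the law of large numbers, with probability $1-o(1)$ we have $\|\nabla\langle\xi',M\rangle\|\ge\|\xi'\|$ for all $\xi'$. On $\mathcal G$, this gives \eqref{eqjac} whenever $\|\xi''\|\le n^{-C_1-1}$.

Now fix a unit vector with $\|\xi''\|>n^{-C_1-1}$, and let $E_\xi$ be the event $\|\nabla\langle\xi,S\rangle\|\le2n^{-C_2}$. Condition on the dyadic cubes as before, and assume \eqref{eqfull}. For each full $g$, select just one $x_g\in A_g$ and one $y_g\in A_g'$. Define $\omega_1,\dots,\omega_{p-1}$ and $\epsilon_g$ as in the previous proof, with $a'=a$. Condition on everything else, and apply \eqref{eqbox} with $l=p-1$ to the indicator of $E_\xi$.

Consider the derivative of $\langle\xi,S\rangle$ with respect to the first coordinate of $y_g$. Its alternating sum over the corners has the form $\sum_{g'}c_{g'g}\epsilon_{g'}$. By \eqref{eqc1}, \eqref{eqc2} and $Ga^d\le1$,
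\[
|c_{gg}|\ge c\Lambda a^{p-1}/n\ge cn^{-C_1-3},\qquad
|c_{g'g}|\le n^{-10}|c_{gg}|\quad(g'\ne g).
\]
If all corners lie in $E_\xi$, the alternating sum has modulus at most $2^pn^{-C_2}$, which forces $\epsilon_g=0$. The probability that $\epsilon_g=0$ for every full $g$ is $(1-2^{1-p})^{G'}$. Hence $\PP(E_\xi)\le\exp(-n^c)$. The unit vectors under consideration have an $n^{-C_1-C_2}$-net of size $\exp(O(\log^2n))$. A union bound over this net, together with the derivative bound on $\mathcal G$, proves \eqref{eqjac}.

Partition the range of the vector of free observations into cubes of side about $n^{-C_3}$, with $C_3$ large. Consider a cube containing a point of $\mathcal G$ at which \eqref{eqjac} holds. Such cubes have total probability $1-o(1)$. The cube lies in $\mathcal G'$, and on it the Jacobian matrix $\mathbf J$ of $S$ satisfies $\|\mathbf J^\top\xi\|\ge\frac12n^{-C_2}\|\xi\|$. The vector field $\mathbf u=\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}z$ therefore satisfies $\|\mathbf u\|+|\operatorname{div}\mathbf u|\le n^C\|z\|$. For smooth $\phi$ with $|\phi|\le1$, we have $\langle z,(\nabla\phi)(S)\rangle=\langle\mathbf u,\nabla(\phi\circ S)\rangle$. The divergence theorem, including its boundary term, gives
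\[
\bigl|\BE[\langle z,(\nabla\phi)(S)\rangle\mid\text{cube}]\bigr|\le n^{C'}\|z\|
\]
for a constant $C'$. Apply this to $\phi(\cdot+\lambda z)$ and integrate over $0\le\lambda\le1$. The second assertion follows for $C_*>C'$.
\end{proof}

Together, the two lemmas allow us to replace any test by one that is Lipschitz in $T$. Similar regularization arguments are used for limit theorems in total variation; see Bally and Caramellino \cite{bc}.

\begin{proposition}\label{propsmooth}
For each measurable $\varphi:\RR^{D_0+D}\to[0,1]$ there is a function $\widetilde\varphi$, not depending on the marked observations, with the following properties. It is bounded by $2$, it is Lipschitz in the last $D$ coordinates with constant $Rn^{o(1)}$, and
\[
\BE\varphi(S)=\BE\widetilde\varphi(S)+o(1)
\]
uniformly in $\varphi$.
\end{proposition}

\begin{proof}
Consider the de la Vall\'ee Poussin kernel
\[
\chi(y)=\frac{\sin(DRy)\sin((D+1)Ry)}{\pi DRy^2},\qquad y\in\RR .
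\]
Its Fourier transform takes values in $[0,1]$, equals $1$ on $[-R,R]$, and vanishes outside $[-(2D+1)R,(2D+1)R]$. The Cauchy--Schwarz inequality gives $\|\chi\|_1\le\sqrt{1+1/D}$, and Bernstein's inequality gives $\|\chi'\|_1\le(2D+1)R\|\chi\|_1$.

Let $\nu$ be the signed measure on $\{0\}\times\RR^D$ with density $\chi^{\otimes D}$. Its total variation is at most $2$, and its variation outside $\{0\}\times[-1,1]^D$ is $O(1/R)$. Let $\Gamma$ be the centered normal law on $\RR^{D_0+D}$ with covariance $\tau^2I$, where $\tau=n^{-C_*-1}$. The function $\widetilde\varphi=\varphi*\Gamma*\nu$ has the stated bound and Lipschitz constant.

Let $\PP^S$ be the law of $S$. By Lemma~\ref{lemfine}, the measure $\PP^S-\PP^S*\Gamma$ has variation $o(1)$. By Lemma~\ref{lemcf} and Fourier inversion, the density of $\PP^S*\Gamma-\PP^S*\Gamma*\nu$ is bounded by $\exp(-n^c)\,\tau^{-D_0-D}$. Enlarge the ball of Lemma~\ref{lemfine} to radius $n^{C_*+1}$. Its volume and $\tau^{-D_0-D}$ are both at most $\exp(O(\log^2n))$, so this difference has variation $o(1)$ on the ball. Outside the ball, each of the two measures has variation $o(1)$. Since $\Gamma$ and $\nu$ are symmetric, the assertion follows.
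\end{proof}

\section{Asymptotics under oscillating alternatives}\label{secaltern}

We now construct one sequence of alternatives that cannot be detected with any choice of $m$ exponents. Note that $\mu^*<1/2$ and $\rho(\mu)<1/2$.

\begin{theorem}\label{thmlower}
Let $d\ge2$, assume \eqref{eqmu} with $\mu<\mu^*$, and let $\rho(\mu)<\gamma<1/2$. There are functions $\eta_n$ with $(1,1+\eta_n)\in\mathcal A(cn^{-\gamma})$ and the following property. Fix $k\ge2$ and $c_0>0$, and take independent samples with sizes as in \eqref{eqsizes} and densities $f_j\in\{1,1+\eta_n\}$. Then the total variation distance between the law of
\[
\bigl(\hE^{jr}_{\alpha_i}:\ 1\le i\le m,\ 1\le j<r\le k\bigr)
\]
and its law under $f_1=\dots=f_k=1$ tends to zero. The convergence is uniform in $\alpha_1,\dots,\alpha_m\in[0,2)$ and in the sample sizes.
\end{theorem}

\begin{proof}
\emph{The alternatives.} By \eqref{eqrho}, there are $t\in(0,1/2]$ and $c_2\in(0,\gamma/4)$ such that
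\begin{equation}\label{eqgap}
1+\mu\ell(t)-\frac\gamma s\{2s+(1-t)d\}\le-c_2 .
\end{equation}
Choose $\delta$ as in Section~\ref{secreg} and so small that $(d+4)\delta<c_2$. This determines $p$. Let $\psi\ne0$ be a smooth function with compact support in $(0,1)^d$ that satisfies $|\psi|\le1$ and is orthogonal to all polynomials of degree at most $p+d$. A multiple of a high derivative of a bump function will do. Put
\begin{equation}\label{eqeta}
h=\lceil n^{\gamma/s}\rceil^{-1},\qquad\varepsilon=c_3h^s,\qquad
\eta_n(x)=\varepsilon\sum_{z\in\{0,\dots,1/h-1\}^d}\psi(x/h-z).
\end{equation}
Then $\|\eta_n\|_2=\varepsilon\|\psi\|_2$ and $\|\eta_n\|_{H^s}\le C\varepsilon h^{-s}$. The latter bound follows from the disjointness of the supports for integer $s$, and by interpolation in general. For small $c_3$ we thus have $(1,1+\eta_n)\in\mathcal A(cn^{-\gamma})$.

For $K\in\cK$ with $\|K\|_*=1$,
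\begin{equation}\label{eqpot}
\Delta:=\sup_{x\in\Omega}|K*\eta_n(x)|\le n^{\mu\ell(t)+o(1)}\,\varepsilon h^{(1-t)d}.
\end{equation}
Indeed, for the cells of side $h$ within distance $h$ of $x$, this follows by integrating \eqref{eqder} with $l=0$. On a cell at distance about $ih$, $i\ge1$, subtract from $K$ a Taylor polynomial of degree $d$ and use \eqref{eqder} with $l=d+1$. The cell contributes at most $i^{-d-1}$ times the right-hand side of \eqref{eqpot}, and there are $O(i^{d-1})$ such cells. By \eqref{eqgap},
\begin{equation}\label{eqshift}
n\varepsilon\Delta\le n^{-c_2+o(1)}.
\end{equation}

\smallskip
\emph{Reduction to Lipschitz tests.} Put $\theta=\sqrt\varepsilon$. Generate the data by marking each observation independently with probability $\theta$. Free observations are uniform, and marked observations in sample $j$ have density $1+(f_j-1)/\theta$. With probability $1-o(1)$, at most half of each sample is marked. Let $\varphi$ be a measurable function of $S$ with values in $[0,1]$. Conditioning on the marks and on the marked observations, Proposition~\ref{propsmooth} gives
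\begin{equation}\label{eqstep1}
\BE\varphi(M,T)=\BE\widetilde\varphi(M,T)+o(1),
\end{equation}
with the same $\widetilde\varphi$ under the null hypothesis and under the alternative.

\smallskip
\emph{Removal of the marked observations from $T$.} Write the coordinates of $T$ with the centered kernels $\overline K$. Split $T=T'+T''$, where $T'$ collects the terms that involve two free observations. A coordinate of $T''$ is $n$ times a contrast of three U-statistics with kernel
\[
H=\overline K(x,y)\,\mathbf 1\{x\text{ or }y\text{ is marked}\},\qquad\|K\|_*=1.
\]
Let $x$ and $y$ come from samples $j$ and $r$, where $j=r$ is allowed. Since $\int\overline K(x,y)\,\D y=0$, the conditional mean of $H$, given $x$ and its mark, is $\int\overline K(x,y)(f_r(y)-1)\,\D y$. Its modulus is at most $2\Delta$. Furthermore, $|\BE H|\le\varepsilon\Delta$ and $\BE H^2\le C\theta\|K\|_2^2$. By Hoeffding's decomposition, the second moment of the coordinate is at most
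\[
C\bigl(n^2\varepsilon^2\Delta^2+n\Delta^2+\theta\|K\|_2^2\bigr)\le n^{-2c_2+o(1)}.
\]
Here we used \eqref{eqshift}, Lemma~\ref{lemkernel}, $n\varepsilon^2\ge1$ and $c_2<\gamma/4$. Thus $\BE\|T''\|\le n^{-c_2+o(1)}$. Since $R=n^{(d+4)\delta}$ and $(d+4)\delta<c_2$, the Lipschitz property yields, under both hypotheses,
\begin{equation}\label{eqstep2}
\BE\widetilde\varphi(M,T)=\BE\widetilde\varphi(M,T')+o(1).
\end{equation}

\smallskip
\emph{The moment vector.} The marks and the free observations have the same law under both hypotheses, and we condition on them. Then $T'$ is fixed. Up to a fixed shift, $M_j$ is the sum of $W$ over the $N_j$ marked observations of sample $j$. These sums are independent, and $N_j\to\infty$ in probability.

We use Prokhorov's theorem (\cite{prokh}; see \cite{bc} for the multivariate form). It states that standardized sums of i.i.d.\ vectors with finite nonsingular covariance converge to the normal law in total variation, provided that some convolution power has a nonzero absolutely continuous part. This applies to $W(X)$ with $X$ uniform on $\Omega$. Indeed, no nonconstant polynomial has zero gradient throughout $\Omega$. So for some $l$ the map $(x_1,\dots,x_l)\mapsto\sum_iW(x_i)$ has a surjective differential at an interior point.

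If $f_j=1+\eta_n$, the marked observations have the mixture density
\[
1+\eta_n/\theta=(1-\theta)\cdot1+\theta\,(1+\eta_n/\varepsilon).
\]
Only $o_\PP(N_j)$ of them come from the second component. By the choice of $\psi$, the vector $W$ has the same mean under both components. Hence these observations contribute $o_\PP(\sqrt{N_j})$ to the centered sum. Condition on them, and apply Prokhorov's theorem to the others. The standardized sum then converges in total variation to the same normal law as for $f_j=1$.

Thus the laws of $(M,T')$ under the two hypotheses are at total variation distance $o(1)$. By \eqref{eqstep1} and \eqref{eqstep2}, the same is true of $S$, and hence of every function of $S$.
\end{proof}

The empirical Gini covariances, including the logarithmic one of \cite{HJG}, are weighted sums of the $\hE^{jr}_\alpha$. So Theorem~\ref{thmlower} also applies to every test based on $m$ of them. For two samples, we obtain the result announced in the introduction.

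\begin{corollary}\label{cormain}
Let $d\ge2$, and assume \eqref{eqmu}. With the infimum taken over all $m$-exponent tests,
\[
\lim_{n\to\infty}\ \inf_\varphi\mathcal R_n(\varphi,n^{-\gamma})=
\begin{cases}0,&0<\gamma<\rho(\mu),\\ 1,&\gamma>\rho(\mu).\end{cases}
\]
Moreover, $\rho(0)=s/(2s+d)$, and $\rho(\mu)=2s/(4s+d)$ if and only if $\mu\ge\mu^*$.
\end{corollary}

\begin{proof}
The value $\rho(0)$ is obtained as $t\downarrow0$. At $t=1/2$, the quotient in \eqref{eqrho} equals $2s/(4s+d)$. For $t<1/2$, it is at least this large if and only if $\mu\ell(t)\ge4\mu^*(\frac12-t)$. Since the infimum of $\ell(t)/(\frac12-t)$ is $4$, the last assertion follows.

The limit $0$ is Theorem~\ref{thmupper}. If $\gamma>\rho(\mu)$, choose $\gamma'$ strictly between $\rho(\mu)$ and $\min\{\gamma,1/2\}$. For $\mu<\mu^*$, apply Theorem~\ref{thmlower} with $\gamma'$ and $k=2$. For $\mu\ge\mu^*$, Ingster's argument \cite{ing} applies to all tests. Use \eqref{eqeta} with $\gamma'$, and attach independent random signs to the summands. The likelihood ratio of the resulting mixture has second moment at most $\exp(Cn^2\varepsilon^4h^d)$. This tends to $1$ because $\gamma'>2s/(4s+d)$.
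\end{proof}

Since $\mu^*<1/2$ for every $s$, the test of Theorem~\ref{thmupper} with $m=\lceil\frac12\log n\rceil$ attains the minimax exponent for all $s>0$ simultaneously.

\section{Permutation tests}\label{secperm}

The tests in \cite{HJG} are calibrated by $B$ random permutations of the pooled sample. Such a test sees more than the $m$ observed statistics. For fixed $B$, the additional information does not improve the separation exponent.

\begin{corollary}\label{corperm}
Under the assumptions of Theorem~\ref{thmlower}, consider two samples of size $n$, and fix $B$. Let $\varphi_n$ be any measurable test based on $\hE_{\alpha_1},\dots,\hE_{\alpha_m}$ and on their values under $B$ independent uniform random permutations of the pooled sample. Then
\[
\BE_{1,1+\eta_n}\varphi_n-\BE_{1,1}\varphi_n\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Condition on the permutations. The original labels and the $B$ new labelings divide the observations into $k=2^{B+1}$ groups. These are independent samples with density $1$ or $1+\eta_n$. With probability $1-o(1)$, their sizes satisfy \eqref{eqsizes} with $c_0=2^{-B-1}$.

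The observed statistic and each replicate are linear combinations of the averages $U_{jr}$, $j\le r$, with coefficients that do not depend on the kernel. Subtracting a linear combination of the $\hE^{jr}$ leaves an expression $\sum_j\lambda_jU_{jj}$. It vanishes for every kernel $a(x)+a(y)$. Taking for $a$ the indicator of the $j$th group shows that $\lambda_j=0$. Hence $\varphi_n$ is a function of the array in Theorem~\ref{thmlower}.
\end{proof}

\section{Remarks and open problems}\label{secopen}

The values of $\alpha$ used in Section~\ref{secupper} all tend to the boundary point $0$, and one may pass to the boundary itself. The proof of Theorem~\ref{thmupper} also works with $w(r)=\log(1/r)$. On the other hand, for $\alpha_1=\dots=\alpha_m=0$ the space $V$ consists of the polynomials of degree at most $m$ in $\log r$. Thus Corollary~\ref{cormain} remains true for tests based on the $m$ kernels $(\log\|x-y\|)^j$, $1\le j\le m$. In terms of separation exponents, these kernels do as well as the best $m$ values of $\alpha$.

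Our rates are determined only up to factors $n^{o(1)}$. We do not know the exact logarithmic gain from a fixed number of exponents, or the width of the transition near $m=\mu^*\log n$. The weights in Section~\ref{secupper} have mixed signs, and we make no claim about the finite-sample power of that test. Its kernel should be evaluated directly, because forming the linear combination involves severe cancellation.

The upper bound also holds for $d=1$, but our proof of the lower bound does not. Lemma~\ref{lemcubes} differentiates in a direction orthogonal to the line joining two observations. On the real line, odd powers of $|x-y|$ are piecewise polynomial and would need a separate argument.

Finally, the lower bound is uniform in the exponents, so it covers exponents chosen at random independently of the data. It does not cover procedures that use other features of the sample to select exponents or weights, such as an estimated covariance matrix. Nor does it cover a number of permutations or of populations that grows with $n$. It would be of interest to know whether the function $\rho$ governs these cases as well.

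\begin{thebibliography}{99}

\bibitem{askey} R.~Askey, \emph{Radial characteristic functions}, Technical Report 1262, Mathematics Research Center, University of Wisconsin, 1973.

\bibitem{bly} K.~Balasubramanian, T.~Li and M.~Yuan, On the optimality of kernel-embedding based goodness-of-fit tests, \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{bc} V.~Bally and L.~Caramellino, Asymptotic development for the CLT in total variation distance, \emph{Bernoulli} 22 (2016), 2442--2485.

\bibitem{bez} P.~Borwein, T.~Erd\'elyi and J.~Zhang, M\"untz systems and orthogonal M\"untz--Legendre polynomials, \emph{Trans. Amer. Math. Soc.} 342 (1994), 523--542.

\bibitem{cb} A.~Chatterjee and B.~B.~Bhattacharya, Boosting the power of kernel two-sample tests, arXiv:2302.10687.

\bibitem{gjps} P.~R.~Gerber, T.~Jiang, Y.~Polyanskiy and R.~Sun, Density estimation using the perceptron, arXiv:2312.17701.

\bibitem{goetze} F.~G\"otze, Asymptotic expansions for bivariate von Mises functionals, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 333--355.

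\bibitem{gowers} W.~T.~Gowers, Hypergraph regularity and the multidimensional Szemer\'edi theorem, \emph{Ann. of Math.} 166 (2007), 897--946.

\bibitem{hsl} O.~Hagrass, B.~K.~Sriperumbudur and B.~Li, Spectral regularized kernel two-sample tests, arXiv:2212.09201.

\bibitem{HJG} N.~Henze and M.~D.~Jim\'enez-Gamero, Logarithmic energy distances and Gini covariance for Hilbert-valued random elements, arXiv:2606.18365.

\bibitem{ing} Yu.~I.~Ingster, Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics, \emph{Theory Probab. Appl.} 31 (1987), 333--337.

\bibitem{ly} T.~Li and M.~Yuan, On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives, arXiv:1909.03302.

\bibitem{prokh} Yu.~V.~Prokhorov, A local theorem for densities, \emph{Dokl. Akad. Nauk SSSR} 83 (1952), 797--800.

\bibitem{schrab} A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj and A.~Gretton, MMD aggregated two-sample test, \emph{J. Mach. Learn. Res.} 24 (2023).

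\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{szr} G.~J.~Sz\'ekely and M.~L.~Rizzo, Energy statistics: A class of statistics based on distances, \emph{J. Statist. Plann. Inference} 143 (2013), 1249--1272.

\bibitem{wend} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
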